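# Constraint Aggregation Solves Convex Multistage Stochastic Programs of Fixed Dimension in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $T$-stage stochastic programs with decisions in $[-1,1]^d$. Each stage cost is a convex function of two consecutive decisions, bounded by $L$ and $L$-Lipschitz. The noise may have any dimension and any dependence on its past, and is available through a conditional simulator. For every fixed $d$, we show that an $\varepsilon$-optimal policy can be executed with $\exp(\log^{O(1)}(TL/\varepsilon))$ oracle calls and arithmetic operations. The method lowers the dimension one unit at a time, by aggregating the linking constraints along directions found by simulation. Convex constraints on consecutive decisions can be imposed, with expected violation at most $\varepsilon$, without a constraint qualification.

**Key Words:** Aggregation, multistage stochastic programming, conditional simulation, complexity, optimal control.

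## 1 Introduction

The constraints that tie together the decisions of a multistage stochastic program take values in a space of random variables. Kryazhimskii and Ruszczyński [8], extending [5], proposed to replace such constraints by a few scalar aggregates and to average the solutions of the relaxed problems. They proved weak convergence for linear control systems, convex processes and stochastic programs. Their purpose was to reduce complexity, but they left open how much work such problems require once the conditional expectations have to be computed.

For dependent noise, the known general bounds are exponential in the number of stages. This holds for sample average approximation [13], for the schemes of [14], and for dynamic stochastic approximation [10]. The better bounds for dual dynamic programming [9, 11] need a noise structure that lets scenarios share their cuts.

The closest results evaluate an iterative method only at the histories where it is needed. Goldberg and Chen [6] solve optimal stopping in polynomial time at fixed accuracy. Cetin, Chen and Goldberg [3] treat packing problems with total error $\delta T$. For convex programs with total error $O(\delta T)$, Zhang and Jaillet [15] use $O(T\min\{e^{C/\delta^2},(C/\delta)^{2T}\})$ oracle calls, which is again exponential when the total error is constant.

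We prove that in every fixed dimension of the decisions, bounded Lipschitz convex programs can be solved in time quasi-polynomial in both $T$ and $1/\varepsilon$. Independence, mixing, smoothness and strong convexity are not needed.

The proof rests on an alternative. An error in the cost-to-go function either decays as it is propagated backwards, or persists along a direction that can be detected. Along such a direction the linking constraints can be aggregated, and the subproblems have one dimension less.

Besides the aggregation principle, we use the duality theory of [12], the nested sampling of [7, 6, 3, 15], a potential argument of Blackwell's type [2], and Bregman proximal steps with relative smoothness [4, 1].

Section 2 states the results and collects the convex analysis. Section 3 develops the aggregation method. Sections 4 and 5 construct the directions it needs, and Section 6 completes the induction on the dimension. Section 7 returns to stochastic programming and control.

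Throughout, $|\cdot|$ is the $\ell_1$ norm. The letter $C$ and the symbol $O(\cdot)$ denote constants depending only on $d$.

## 2 Problem setting. Preliminaries

Let $\xi_1,\dots,\xi_T$ be random elements of standard Borel spaces, and let $x_0\in[-1,1]^d$ be given. We consider the problem

$$\min\ \mathbb E\sum_{t=1}^T\varphi_t(x_{t-1},x_t,\xi_1,\dots,\xi_t),\tag{2.1}$$

where $x_t\in[-1,1]^d$ is a measurable function of $\xi_1,\dots,\xi_t$. Each $\varphi_t$ is measurable, satisfies $|\varphi_t|\le L$, and is convex and $L$-Lipschitz in $(x_{t-1},x_t)$. An *oracle call* evaluates $\varphi_t$, or draws $\xi_{t+1}$ conditionally on an observed or simulated history.

**Theorem 2.1.** *Let $T\ge2$, $L\ge1$ and $0<\varepsilon\le1/2$. There is a randomized nonanticipative policy whose expected cost is within $\varepsilon$ of the optimal value of (2.1), and whose execution takes at most*

$$\exp\big(C\log^C(TL/\varepsilon)\big)$$

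*oracle calls and operations on real numbers, where $C$ depends only on $d$.*

### Tree problems

A *tree problem* of dimension $k\le d$ is given on a finite rooted tree. Every inner node $v$ has at most $2d$ children $w$, with transition probabilities. We write $\mathbb E_v$ for the expectation over a random branch through $v$.

Let $B=[-\Lambda,\Lambda]^k$, and let $\mathcal C$ be the class of convex $\Lambda$-Lipschitz functions on $B$. Their subgradients are always chosen in $B$. Every leaf carries a function $V_v\in\mathcal C$. Every inner node carries a convex cost $c_v(x,(x_w))$ that is $\Lambda$-Lipschitz in $x$. The value functions are

$$V_v(x)=\min_{x_w\in B}\big[c_v(x,(x_w))+\mathbb E_vV_w(x_w)\big].\tag{2.2}$$

The problem has *size* $n$ if $\Lambda\ge1$ and if $\Lambda$, the depth, and the values and Lipschitz constants of the data are at most $e^n$. We may assume that $n$ is large. A number is *polylog* if it is at most $n^{O(1)}$, and *moderate* if it is at most $\exp(n^{O(1)})$. An error is *negligible* if it can be made smaller than the reciprocal of any prescribed moderate number.

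Data attached to nodes are evaluated on demand. A *round* defines new data, each item being computed from earlier items by a moderate number of operations. After polylog many rounds, any single item can therefore be evaluated at moderate cost.

Minimization, conjugation and exhaustive search in fixed dimension take one round, using polyhedral approximations and fine grids. So does the conditional expectation of a moderately bounded function of the branch: draw a moderate number of fresh random sequences, and use them to continue the branch from every node. The logarithm of the number of items will be moderate. By Hoeffding's inequality, all these estimates then have negligible error simultaneously, except with negligible probability. Our tests have slack, and we mention negligible errors only where their effect is not evident.

**Theorem 2.2.** *For a tree problem of size $n$, polylog many rounds produce functions $W_v\in\mathcal C$ such that, with probability at least $1-e^{-n}$, the oscillation of $W_v-V_v$ on $B$ is at most $e^{-n}$ at every node.*

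### Duality

For $f\in\mathcal C$ and $x,p\in B$ put

$$f^\circ(p)=\max_{y\in B}[\langle p,y\rangle-f(y)],\qquad G^f(x,p)=f(x)+f^\circ(p)-\langle p,x\rangle .$$

The map $f\mapsto f^\circ$ is an involution of $\mathcal C$. The Fenchel gap $G^f$ is nonnegative and convex in each argument. We write $\hat G=1+G$ and compare functions by

$$\rho(f,f')=\max_{x,p}\Big|\sqrt{G^f(x,p)}-\sqrt{G^{f'}(x,p)}\Big| .$$

Define

$$c^\circ_v(p,(p_w))=\max_{x,x_w\in B}\big[\langle p,x\rangle-\mathbb E_v\langle p_w,x_w\rangle-c_v(x,(x_w))\big].$$

By the minimax theorem, the functions $V^\circ_v$ satisfy (2.2) with the costs $c_v^\circ$.

A primal *path* $x$, or a dual path $p$, assigns a point of $B$ to each node. The *defect* $\operatorname{def}_v(x)$ is the expected cost of $x$ from $v$ on, including the leaf function, minus $V_v(x_v)$. Dual defects are defined likewise. A path given up to a stopping time is regarded as continued optimally. The local gap

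$$g_v(x,p)=c_v(x_v,(x_w))+c^\circ_v(p_v,(p_w))+\mathbb E_v\langle p_w,x_w\rangle-\langle p_v,x_v\rangle$$

is nonnegative. With $G_v=G^{V_v}$, summation along the branch gives

$$\operatorname{gap}_v(x,p):=\mathbb E_v\Big[\sum_{u\succeq v}g_u(x,p)+G_{\rm leaf}(x,p)\Big]=G_v(x_v,p_v)+\operatorname{def}_v(x)+\operatorname{def}_v(p).\tag{2.3}$$

We shall use two consequences repeatedly.

(a) Gaps and defects are nonnegative supermartingales, and $G_v\le\operatorname{gap}_v$. They obey Markov's maximal inequality.

(b) If the leaf functions are changed, then $\sqrt{\operatorname{gap}_v}$ changes by at most $(\mathbb E_v\rho_{\rm leaf}^2)^{1/2}$, by Minkowski's inequality. Minimizing over paths gives the same bound for $\sqrt{G_v}$ and $\sqrt{\operatorname{def}_v}$.

To allow randomization, we may insert above a node a *split*, whose two children carry copies of the subtree. A primal split has the costs $c=\Lambda|x-\mathbb Ex_w|$ and $c^\circ=\Lambda\mathbb E|p-p_w|$. A dual split has the two formulas interchanged. The resulting tree is called an *expansion*.

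Splits do not change value functions. Existing paths are extended through them as constants, which changes no gap or defect. Thus paths on different expansions can be placed on a common one, with independent splits. *Time* counts only the transitions of the original tree.

### Two lemmas on convex functions

In these lemmas $\Lambda$, $1/\delta$ and $1/\mu$ are at most $e^{O(n)}$.

**Lemma 2.1.** *Let $f,f'\in\mathcal C$. Suppose that for every $y\in B$ there is $p(y)\in B$ with $G^f(y,p(y))\le\delta$ and $G^{f'}(y,p(y))\le\delta$. Then $\rho(f,f')\le C\sqrt{n\delta}$.*

**Proof.** Fix $x,q$, and let $x'$ minimize $f-\langle q,\cdot\rangle$. Let $a(t)$ and $b(t)$ be the values of $f-\langle q,\cdot\rangle$ and $f'-\langle q,\cdot\rangle$ at $x+t(x'-x)$. For $0<\gamma\le1$ put $t_i=(1+\gamma)^{-i}$. The common $\delta$-subgradient at $t_i$ gives

$$a(t_i)-a(t_{i-1})\le(1+\gamma)\big(b(t_{i+1})-b(t_i)\big)+3\delta .$$

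Sum over the $O(n/\gamma)$ indices needed to reach $\Lambda^2t_i\le\delta$. This yields $G^f(x,q)\le(1+\gamma)G^{f'}(x,q)+Cn\delta/\gamma$. It remains to optimize $\gamma$ and to interchange $f$ and $f'$. □

For $\mu>0$ define $S_\mu f\in\mathcal C$ by

$$S_\mu f(y)=\min_{x,A}\Big[\Lambda|y-x|+\frac1{2k}\sum_{i,\pm}f(x\pm Ae_i)-\mu\log\det(A/\Lambda)\Big],$$

where $A$ is symmetric positive definite and all $x\pm Ae_i$ lie in $B$. This operator has the form (2.2) for a *smoothing node* with $2k$ equally likely children. To see this, replace each $f(x\pm Ae_i)$ in the formula by the penalty $\Lambda|x_w-(x\pm Ae_i)|$ and take the result as the cost of the node.

**Lemma 2.2.** *Write $G=G^f$ and $G'=G^{S_\mu f}$. Then*

(i) $0\le S_\mu f-f\le C\mu n$;

(ii) $G\le2G'+2k\mu$;

(iii) *if $G'(\hat x,\hat p)\le\mu$, then for all $y,q\in B$*

$$\mu+G(y,q)\le \frac C\mu\big(\mu+G(y,\hat p)\big)\big(\mu+G(\hat x,q)\big).\tag{2.4}$$

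**Proof.** The lower bound in (i) follows from Hadamard's inequality. For the upper bound take $x=(1-t)y$ and $A=t\Lambda I$, with $t=e^{-Cn}$.

By scaling, let $\mu=1$. Fix $(\hat x,\hat p)$ and put $\phi=G(\cdot,\hat p)$. Let $\bar\phi(x,A)$ be the mean of $\phi$ over the points $x\pm Ae_i$, and let $J=\bar\phi-\log\det A$. For the minimizer $(x,A)$ in $S_1f(\hat x)$ we have

$$G'(\hat x,\hat p)=\big[\Lambda|\hat x-x|-\langle\hat p,\hat x-x\rangle\big]+\big[J(x,A)-\min J\big].$$

Shrinking the points halfway towards a zero of $\phi$ shows that $\bar\phi/2\le J-\min J+k\log2$. Also, $\phi(\hat x)$ is at most $\bar\phi$ plus the first bracket. This proves (ii).

In (iii), we have $\phi\le C'$ on $P=\operatorname{conv}\{x\pm Ae_i\}$ for a constant $C'$. By John's theorem, the set $P'=\{\phi\le C'+1\}$ contains an ellipsoid of volume at least $k^{-k}\operatorname{vol}P'$. Since $J(x,A)\le\min J+1$, it follows that $\operatorname{vol}P'\le C\operatorname{vol}P$. Considering the volume of $\operatorname{conv}(P\cup\{y\})$, we get $|A^{-1}(y-x)|\le C$ on $P'$. By convexity, $|A^{-1}(y-x)|\le C(1+\phi(y))$ on $B$.

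The function $a=\phi-G(\cdot,q)$ is affine, and $a\le C'$ on $P$. The first bracket is at most $1$, so $a(x)\ge a(\hat x)-1\ge-\hat G(\hat x,q)$. Hence $|a(x\pm Ae_i)-a(x)|\le C\hat G(\hat x,q)$. Therefore $-a(y)\le C(1+\phi(y))\hat G(\hat x,q)$, which gives (2.4). □

### Standing assumptions

Theorem 2.2 is trivial for $k=0$. In Sections 3–6 we assume it for $k-1$. We also assume that $(2k)^{-1/2}\le\Lambda\le e^{O(n)}$, and that we have functions $W_v\in\mathcal C$ with

$$\rho(V_v,W_v)\le1\ \text{ at all nodes},\qquad W_v=V_v\ \text{ at the leaves}.\tag{2.5}$$

Our task is to halve this error. Gaps and defects without a superscript refer to $V$. Since $\hat G$ and $\hat G^W$ agree within a factor of $3$, conditions stated with $G$ can be tested with $W$ at the cost of constant factors.

We say that $x$ *$R$-dominates* $y$ if $G(y,q)\le R\hat G(x,q)$ for all $q$. Domination of dual points is defined symmetrically. The relation is transitive, with the constants multiplied up to a factor of $2$. If $x=\sum\lambda_ix_i$ is a convex combination, then $\sum\lambda_iG(x_i,p)-G(x,p)$ does not depend on $p$. Hence

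$$\sum\lambda_iG(x_i,p)\le G(x,p)+\sum\lambda_iG(x_i,q)\qquad\text{for all }p,q,\tag{2.6}$$

so a convex combination dominates its components.

A pair $(\hat x,\hat p)$ is *central* if $G(\hat x,\hat p)\le C$ and (2.4) holds with $\mu=1$. Then $\hat x$ dominates every $y$ with constant $C\hat G(y,\hat p)$, and the dual statement holds too.

For every node and every grid point $y$, fix $p_y\in\partial S_1W_v(y)$. The pair $\sigma=(y,p_y)$ is central by Lemma 2.2. We call it a *site*.

## 3 Constraint aggregation

A *piece* is a connected set of inner nodes. A *frame* on a piece consists of primal paths $x^0,x^1$ and dual paths $p^0,p^1$, defined on its nodes and their children. Its *energy* is

$$\mathcal E_v=\langle p^1_v-p^0_v,x^1_v-x^0_v\rangle.$$

The difference $x^1-x^0$ is the direction along which we shall aggregate, and $p^1-p^0$ measures displacement in this direction.

A *window of quality $R$* is an expansion of a subtree, cut at a stopping time, with the following additional data. Its inner nodes are partitioned into pieces with frames. It also has at most $R$ primal and $R$ dual *guides*, which are paths from the root to stopping times. We require:

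(W1) Every branch meets at most $R$ pieces, and $|\mathcal E_v|\ge1/R$ at inner nodes.

(W2) Every guide and frame path has defect at most $R$ at its first node. At the root, $G(x,p)\le R$ for every primal guide $x$ and dual guide $p$.

(W3) At the first node of a piece, every frame path is $R$-dominated by a guide.

(W4) One primal guide and one dual guide are defined on the whole window.

Stopping earlier preserves these properties. So does inserting a node, which joins the piece below it.

A point $y$ is *admissible* if, at the root, it dominates all primal guides with a polylog constant and $G(y,p)$ is polylog for all dual guides $p$.

A *problem on the window* is obtained by prescribing leaf functions within polylog $\rho$-distance of $V$. We may also apply $S_\mu$ along one stopping time, with $\mu$ and $1/\mu$ polylog. By (b) and Lemma 2.2(i), all the bounds above remain polylog when taken relative to such a problem.

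**Theorem 3.1.** *Consider a problem with value functions $F$ on a window of polylog quality and moderate depth. Let $y$ be admissible and let $1/\zeta$ be polylog. In polylog many rounds one can compute:*

(i) *$F_{\rm root}(y)$ within $\zeta$, up to a constant independent of $y$;*

(ii) *a path from $y$ with $F$-defect at most $\zeta$, on an expansion of at most twice the depth. The path is computed up to a stopping time, which is a leaf with probability at least $1-\zeta$.*

*The same holds for the dual problem.*

**Proof.** The hypotheses are symmetric, so we treat the primal problem. In this proof, gaps, defects and domination refer to $F$.

Let $R$ be a polylog bound for the quality, the admissibility constants, $\rho(F,W)$, $1/\zeta$, and the logarithm of the depth $h$. We shall choose $1/\delta$, $R_1$, $R_2$, $R_3$, $1/t$, $Q$, $1/t_1$ and $J$, in this order, as sufficiently large powers of $R$. It suffices to obtain errors $O(\zeta)$.

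Let $\bar x,\bar p$ be the guides from (W4), and let $x^*$ be optimal from $y$. Take a primal path among $x^*$, the guides and the frame paths, and a dual path among the guides and frame paths. By (W2), (W3) and (2.3), their expected gap, summed over all pieces where both are defined, is at most $R^C$.

*1. Prices for stopping.* Cut the window when $\operatorname{gap}_v(\bar x,\bar p)+\sum_{i,j}G^W_v(x^i,p^j)$ first exceeds $R_1$. This happens with probability at most $R^C/R_1$. The new leaves carry the unknown functions $F_v$. On the cut tree let

$$H_v(x)=G_v(x,\bar p_v)+\operatorname{def}_v(\bar p),$$

the least gap with $\bar p$ of a path from $x$. Put $H=H_{\rm root}(y)\le R^C$.

At old leaves put $e_v(x)=G_v(x,\bar p_v)$. At new leaves put $e_v(x)=(1+\delta)G^W_v(x,\bar p_v)+2R^2/\delta$. At inner nodes use the latter expression plus $R_1+2$. Then $e_v\ge H_v$ everywhere, and $e_v\ge H_v+1$ at inner nodes. Conversely,

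$$e_v(x)\le(1+3\delta)G_v(x,\bar p_v)+6R^2/\delta+(R_1+2)\mathbf 1_{\{v\text{ inner}\}}.\tag{3.1}$$

Extend $e_v$ to $\mathbb R^k$ by $e_v(x)=\min_{x'\in B}[e_v(x')+\Lambda|x-x'|+\langle\bar p_v,x'-x\rangle]$. On $B$ this operation preserves the preceding bounds, because $F_v\in\mathcal C$.

*2. Flows.* A *weighted point* is a vector $(m,mx)$ with mass $m\ge0$. We extend $e_v$ and $g_v(\cdot,\bar p)$ to weighted points by homogeneity, which makes them subadditive.

In a *flow*, $(1,y)$ arrives at the root. At every node, the arriving point is the sum of a kept part, located in $B$, and a released part, located anywhere. The kept part sends a weighted point of $B$ with the same mass to each child, at cost $g_v$. The released part costs $e_v$. Nothing is kept at leaves.

A flow defines a path. Separate the two parts by a primal split, replace the released point by the minimizer $x'$ in the extension of $e_v$, and continue optimally from $x'$. By (2.3),

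$$\text{defect of the path}+\mathbb P(\text{release at an inner node})\le\text{cost of the flow}-H.\tag{3.2}$$

Both assertions will follow if we find a flow of cost at most $H+O(\zeta)$.

Mass can be moved to a dominated point. If $x$ $R$-dominates $x'$, write $x=sx'+(1-s)x''$ with $s=1/(2R)$. For $q\in B$, the affine function $a_q=G(\cdot,\bar p)-G(\cdot,q)$ satisfies

$$(1-s)a_q(x'')\le G(x,\bar p)-G(x,q)+sG(x',q)\le\hat G(x,\bar p).$$

The extension of $G(\cdot,\bar p)$ to $\mathbb R^k$ is $\max_qa_q$. Releasing $x''$, we therefore *convert* mass $m$ at $x$ into mass $m/(2R)$ at $x'$, at a cost of at most

$$Cm\big(G(x,\bar p)+R^2/\delta+R_1\big).\tag{3.3}$$

*3. The relaxed problem.* At an inner node define linear maps $\ell_v:\mathbb R^{k+1}\to\mathbb R^2$ and $\Pi_v:\mathbb R^{k+1}\to\mathbb R^{k+1}$ by

$$\ell_v(m,mx)=m(1-\theta,\theta),\qquad\theta=\frac{\langle p^1_v-p^0_v,x-x^0_v\rangle}{\mathcal E_v},$$

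$$\Pi_vX=X-\sum_{i=0,1}(\ell_vX)_i\,(1,x^i_v).$$

The map $\Pi_v$ is a projection of rank $k-1$.

We distinguish the kept part $X_v$ from the part $Y_v$ that is actually sent on. Fix $X_{\rm root}=(1-16tR^4)(1,y)$. The variables of an inner node $v$ are weighted points $Y_v,X_w,Z_w$ of $B$ and a vector $a_v=(a_v^+,a_v^-)\in[1/h,3R_3]^4$. They satisfy these local constraints:

- $X_w+Z_w$ has the mass of $Y_v$, which is at most $1$, and $X_w=0$ at leaves;
- $|\ell_vY_v|$, $|\ell_wX_w|$ and $e_w(X_w)$ are at most $R_3$;
- $\mathbb E_v\ell_wX_w-\ell_vY_v=a^+_v-a^-_v$.

Let $z$ denote the collection of all variables, and put

$$\Phi(z)=\mathbb E\sum_v\Big[g_v\big(Y_v,(X_w+Z_w)\big)+\mathbb E_ve_w(Z_w)+\Lambda_1|\Pi_v(Y_v-X_v)|\Big]\ge0,$$

where $\Lambda_1$ is a sufficiently large moderate number. The remaining part of the linking constraint $Y_v=X_v$ is, in integral form, $\alpha_v=0$, where

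$$\alpha_v=\sum_{u\preceq v}\ell_u(Y_u-X_u)=\ell_vY_v-\ell_{\rm root}X_{\rm root}-\sum_{u\prec v}(a^+_u-a^-_u)-\sum_{{\rm root}\prec w\preceq v}b_w.\tag{3.4}$$

Here $b_w$ is $\ell_wX_w$ minus its conditional mean at the parent of $w$.

*4. A comparison point.* Let $z^*$ follow $x^*$, and release everything at a leaf or as soon as $G(x^*,\bar p)+G(x^*,p^0)+G(x^*,p^1)>R_2$. The latter has probability at most $R^C/R_2$. Take for $a^{*\pm}$ the positive and negative parts of the drift, each increased by $1/h$. Then $z^*$ is feasible for large $R_3$, and $\alpha(z^*)=0$. By (3.1), $\Phi(z^*)\le H+\zeta$. We claim that

$$\mathbb E\sum|a^*_v|+\mathbb E\sum\|b^*_w\|_2^2\le R_3^C.\tag{3.5}$$

Call $\mathbb E\sum_v|\mathbb E_v\chi_w-\chi_v|$ the drift variation of a process $\chi$. If $|\chi|\le A$ and the drift variation is $D$, then the expected sum of the conditional variances is at most $A^2+2AD$. By Taylor's formula, a smooth function of $\chi$ then has drift variation polynomially bounded in $A$, $D$ and its first two derivatives.

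Consider $\mathcal E_v$ and $\langle p^1-p^0,x^*-x^0\rangle$ on the $j$th piece of the branch before the release, and set them to zero elsewhere. Each is a signed sum of four Fenchel gaps, and its drift inside the piece is a signed sum of four local gaps. So they are bounded by $CR_2$ and have drift variation at most $R^C$. Their quotient is a smooth function on $\{|\mathcal E|\ge1/R\}$, and extends smoothly with polynomially bounded derivatives. Summing over $j$ proves (3.5).

*5. Aggregation.* For a branch let $|a|=\sum_v|a_v|$, and form the vector

$$u(z)=\big(t_1(1+|a|),\ (\alpha_v)_v\big).$$

It is affine in $z$. We measure it in the $\ell_r$ norm with $r=2+\log h$, which is equivalent to the maximum norm. Define the Bregman distance

$$D(z',z)=\mathbb E\sum\Big(a'\log\frac{a'}a-a'+a\Big)+\mathbb E\sum\|b'_w-b_w\|_2^2,$$

where the first sum runs over all components along the branch. Put $L_1=CQr/t_1$.

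**Step 0.** Let $z^0$ have all free weighted points equal to zero, and all components of $a$ equal to $1/h$.

**Step $j+1$.** Let $U_j=\sum_{i=1}^ju(z^i)$, and let $\pi^j$ be the gradient of the norm at $U_j+u(z^j)$. Take for $z^{j+1}$ a minimizer of

$$\Phi(z)+Q\,\mathbb E\langle\pi^j,u(z)\rangle+L_1D(z,z^j).\tag{3.6}$$

Thus all the constraints $\alpha_v=0$ enter through one scalar aggregate.

Let $\omega=u(z^{j+1})-u(z^j)$. The Hessian of $\|\cdot\|_r^2$ is bounded by $2(r-1)$ in this norm, and $\|U_j+u(z^j)\|\ge t_1(j+1+|a^j|)$. Hence

$$\|U_{j+1}\|\le\|U_j\|+\langle\pi^j,u(z^{j+1})\rangle+\min\Big\{2\|\omega\|,\ \frac{r\|\omega\|^2}{t_1(j+1+|a^j|)}\Big\}.$$

Write $\Delta a$ and $\Delta b$ for the changes from $z^j$ to $z^{j+1}$. By (3.4), the last term is at most

$$\frac{Cr}{t_1}\Big[\frac{R_3^2}{j+1}+\max_v\Big\|\sum_{w\preceq v}\Delta b_w\Big\|_2^2+\min\Big\{|\Delta a|,\frac{|\Delta a|^2}{|a^j|}\Big\}\Big].$$

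Doob's inequality bounds the expectation of the middle term by $4\mathbb E\sum\|\Delta b_w\|_2^2$. On each branch, the entropy sum in $D$ is at least $|\Delta a|^2/(2|a^j|+2|\Delta a|)$, by the Cauchy–Schwarz inequality. It follows that

$$Q\,\mathbb E\big(\|U_{j+1}\|-\|U_j\|\big)\le Q\,\mathbb E\langle\pi^j,u(z^{j+1})\rangle+L_1D(z^{j+1},z^j)+\frac{L_1R_3^2}{j+1}.$$

By the three-point inequality [4], the minimum of (3.6) is at most its value at $z^*$ minus $L_1D(z^*,z^{j+1})$. Sum over $j<J$, and let $\bar z$ be the mean of $z^1,\dots,z^J$. Using (3.5), we obtain

$$\Phi(\bar z)+Q\,\mathbb E\|u(\bar z)\|\le\Phi(z^*)+Qt_1R_3^C+\frac{L_1R_3^C\log J}{J}\le H+3\zeta.\tag{3.7}$$

In (3.6) the aggregate is a sum of local linear terms, whose coefficients are conditional expectations. The variables of a node $v$ interact with those of its parent only through $\Pi_vX_v$, and do so by a Lipschitz penalty. Eliminate the local variables, identifying $\Pi_wX_w$ with the state of the child by another exact Lipschitz penalty. This gives a tree problem of dimension $k-1$ and polylog size.

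The induction hypothesis and greedy choices solve this problem with negligible error in polylog many rounds. The Hessian of the function generating $D$ and its inverse are moderate, so the error in the three-point inequality is negligible as well.

*6. Restoring feasibility.* Start from $\bar z$. Convert the mass $16tR^4$ reserved at the root into mass $8tR^2$ on each primal guide. Let the frame path $x^i$ carry mass $t-(\alpha_v)_i$ out of the node $v$. Together with $X_v$ and $Y_v$, these masses balance at $v$ up to $\Pi_v(Y_v-X_v)$.

At the first node of a piece, obtain the required frame masses from the guides by conversion. Release all frame and guide masses at the ends of their paths, and release any unused reserve. If $\|\alpha_v\|_\infty$ exceeds $t$, release everything at $v$. By (3.7), this last event has probability at most $R^C/(Qt)$.

By subadditivity and (3.3), the resulting cost is at most

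$$\Phi(\bar z)+tR_3^C+R_3R^C/(Qt)\le H+4\zeta .$$

Finally, the expected sum of the imbalances $|\Pi_v(Y_v-X_v)|$ is at most $R^C/\Lambda_1$. Build the path from the outgoing and released parts. Its masses deviate from the nominal ones by at most the accumulated imbalance, and the split costs absorb the errors in position. The effect on (3.2) is negligible. □

The procedure returns some path even when its hypotheses fail. We shall sometimes run it without checking them, and test the output instead.

A window *belongs to the site* $(y,p_y)$ if its primal guides start at $y$ and its dual guides start at points $q$ with $G(y,q)\le C$.

**Lemma 3.1.** *Let $\tau$ be a stopping time in a window as in Theorem 3.1, and let $1/\zeta$ be polylog. The following can be computed in polylog many rounds.*

(i) *From any admissible $y$, a path to $\tau$ with defect at most $C$. Except with probability $\zeta$, it is known up to $\tau$ and dominates there, with a polylog constant, all primal guides and frame paths present. The dual statement also holds.*

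(ii) *If the window belongs to $(y,p_y)$, then for any problem $F$ on it, an admissible dual point $q$ with $G^F(y,q)\le\zeta$.*

(iii) *If the window belongs to $(y,p_y)$, paths $\hat x,\hat q$ as in (i), starting at $y$ and at a point $q$ with $G(y,q)\le C$. Except with probability $\zeta$, they form a central pair at $\tau$.*

**Proof.** (i) Apply Theorem 3.1 with the leaf functions $S_1W$ at $\tau$, and call the resulting path $x$. Let $q$ be an optimal dual path from a subgradient at $y$. In this problem the gap of $(x,q)$ is as small as we wish. By Lemma 2.2 and (b), the pair has gap at most $C$ relative to $V$, and it is central at $\tau$ with high probability. Admissibility and (W3) give a polylog bound for the expected gap of $q$ with the guides and frame paths. Markov's inequality and (2.4) now give the domination.

(ii) Let $q'\in\partial F_{\rm root}(y)$ and $q=(1-t)q'+tp_y$, where $1/t$ is a large polylog number. Then $G^F(y,q)\le\zeta/2$. By (2.6), $q$ dominates $p_y$, which dominates the dual guides. So $q$ is admissible. It suffices to minimize the estimate of $F^\circ_{\rm root}(q)-\langle q,y\rangle$ over admissible grid points.

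(iii) Apply (ii) to the problem used in (i), solve from $y$ and from $q$, and use Lemma 2.2. □

## 4 Finding frames

We begin with frames for a single transition.

**Lemma 4.1.** *At a central pair $(\hat x,\hat q)$ one can construct a frame that lasts until the next original transition is completed. It has $|\mathcal E|\ge1/C$ and defects at most $1$, and it is $C$-dominated by $(\hat x,\hat q)$.*

**Proof.** Put $x^0=\hat x$ and $p^0=\hat q$. Choose a signed coordinate vector $e$ with $\hat x+\Lambda e\in B$.

Suppose that $G(\cdot,\hat q)$ reaches the value $G(\hat x,\hat q)+1$ at a point $x^1$ of the segment $[\hat x,\hat x+\Lambda e]$. For a subgradient $q$ at $x^1$, the number $A=\langle q-\hat q,x^1-\hat x\rangle$ satisfies $A\ge1$ and $G(\hat x,q)\le A$. Take $p^1=\hat q+(q-\hat q)/A$.

If that value is not reached, take $x^1=\hat x+\Lambda e$ and $p^1=\hat q\pm\min(\Lambda,1/\Lambda)e\in B$.

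In both cases $|\mathcal E|\ge1/C$ and $G(x^1,\hat q)+G(\hat x,p^1)\le C$. We carry out this construction with $W$ in place of $V$. Keep the four paths constant through splits, and make the original transition optimally for $W$. The defects are at most $1$ by (b). □

Longer frames are found by a search. Fix

$$\eta=n^{-4},\qquad\beta=\eta^3,\qquad N=\eta^{-11},$$

a small constant $\kappa>0$, and a sufficiently large power $R_*$ of $n$. The number $R_*$ does not depend on the quality of the window being searched.

Take a window with leaf functions $W$, and let $U$ denote its value functions. Let $u$ be a node with a central pair $(\hat x,\hat q)$, and let $\tau$ be a later stopping time.

**The probe from $u$ to $\tau$.** Apply $S_\mu$ along $\tau$. Using Theorem 3.1 below $u$, compute primal paths $x^\pm$ from $y^\pm$ and dual paths $p^\pm$ from $q^\pm$. Do this for all dyadic $\mu\in[\kappa\eta/4,C/\beta]$ and all grid points such that

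$$y^\pm\ R_*\text{-dominates }\hat x,\qquad q^\pm\ R_*\text{-dominates }\hat q,\qquad G(y^\pm,\hat q)\le R_*,\qquad G(\hat x,q^\pm)\le R_*.\tag{4.1}$$

Stop the four paths at $\tau$, or earlier if one of them ceases to be known or if $\langle p^+-p^-,x^+-x^-\rangle<1/R_*$. The probe *succeeds* if, for some choice, the paths reach $\tau$ with estimated probability at least $0.6$ and the stopped pairs $(x^\pm,p^\pm)$ have gaps at most $R_*$. They then form a frame with defects at most $CR_*$, which is $CR_*$-dominated by $(\hat x,\hat q)$.

Call $u$ *regular* if the part of the window below $u$ has a prescribed polylog quality and $\hat x,\hat q$ are admissible for it. Here the frame paths at $u$ are counted among the guides. At a regular node, all the points in (4.1) are admissible.

We shall show that a failed probe forces errors to decay. Let $F$ be a second solution of (2.2) on an expansion of the window, with $\rho(F,V)\le1$. Let $\bar x,\bar p$ be the means of $N$ primal paths $\hat x^j$ and $N$ dual paths $\hat q^j$. Put

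$$\gamma_v=N^{-2}\sum_{i,j}\operatorname{gap}_v(\hat x^i,\hat q^j).$$

At each node write $\Theta y=(1-\beta)y+\beta\bar x$ and $\bar f=f-\langle\bar p,\cdot\rangle$, and define

$$D(f,f')=\max_y[\bar f(\Theta y)-\bar f'(y)],\qquad\Delta_v=D(F_v,U_v)+D(U_v,F_v).$$

Let $f,f'$ be $F,U$ in either order. For a path $x$ from $u$ to $\tau$, the quantity $\bar f_u(x_u)+\operatorname{def}^f(x)$ equals $\mathbb E_u[\sum g(x,\bar p)+\bar f_\tau(x_\tau)]$ up to a term depending only on $\bar p$. Since $g$ is nonnegative and convex in each path,

$$\bar f_u(\Theta x_u)-\bar f'_u(x_u)+\operatorname{def}^f(\Theta x)\le\mathbb E_u\big[\bar f_\tau(\Theta x_\tau)-\bar f'_\tau(x_\tau)\big]+\operatorname{def}^{f'}(x)+\beta(\gamma_u-\mathbb E_u\gamma_\tau).\tag{4.2}$$

Moreover, $\rho(f,f')\le2$ implies

$$G^f(\Theta y,\bar p)\le(1-\beta/2)\,G^{f'}(y,\bar p)+C/\beta+C\beta\gamma_v.\tag{4.3}$$

For a suitable constant $C_1\ge2$, the process

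$$\epsilon_v=(\Delta_v-C_1\beta\gamma_v)^+$$

is therefore a submartingale, by (4.2), and is bounded by $C/\beta$, by (4.3).

**Lemma 4.2.** *Let $u$ be regular, and let $(\hat x,\hat q)$ be one of the pairs $(\hat x^j_u,\hat q^j_u)$. If*

$$\beta\gamma_u\le\kappa\eta,\qquad\epsilon_u\ge\eta/4,\qquad\mathbb E_u\epsilon_\tau^2\le(1+\kappa^2)\epsilon_u^2,$$

*then the probe from $u$ to $\tau$ succeeds.*

**Proof.** Write $\epsilon=\epsilon_u$, and choose a dyadic $\mu\in[\kappa\epsilon,2\kappa\epsilon]$. The constants $C$ in this proof do not depend on $\kappa$. Since $\mathbb E_u\epsilon_\tau\ge\epsilon$, we have $\mathbb E_u|\epsilon_\tau-\epsilon|\le\kappa\epsilon$. Thus

$$\Delta_u\ge\epsilon,\qquad\Delta_\tau\le\epsilon+b,\qquad\text{where } b\ge0\text{ and }\mathbb E_ub\le C\mu .$$

*Starting points.* Let $y_1$ and $y_2$ attain $D(F_u,U_u)$ and $D(U_u,F_u)$. By (4.3) and $\Delta_u\ge0$, we have $G(y_i,\bar p)\le C/\beta^2$. Put

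$$y^+=(1-\beta^5)y_1+\beta^5\bar x,\qquad y^-=\Theta y_2 .$$

The convex function $t\mapsto\bar F_u(\bar x+t(y_1-\bar x))$ has slope at most $C/\beta^3$ at $t=1-\beta$. Hence $y^+$ attains $D(F_u,U_u)$ within $C\beta^2\le\mu$. By (2.6) and its dual form, $y^\pm$ satisfy (4.1).

Take subgradients of the smoothed problem at $y^\pm$, and mix them with a small inverse polylog proportion of $\hat q$, as in Lemma 3.1(ii). This gives points $q^\pm$ satisfying (4.1), for which the computed pairs $(x^\pm,p^\pm)$ have gaps at most $10^{-5}\mu$ in the smoothed problem. By Lemma 2.2(ii), their gaps relative to $U$, up to $\tau$, are at most $C\mu$.

*Energy at $\tau$.* Let $x^*$ be $F$-optimal from $y_2$, and put $\tilde x=\Theta x^*$. At $\tau$ define

$$A^+=\bar F(\Theta x^+)-\bar U(x^+)\le D(F,U),\qquad A^-=\bar U(\tilde x)-\bar F(x^*)\le D(U,F).$$

Two applications of (4.2) give $\mathbb E_u(A^++A^-)\ge\epsilon+\operatorname{def}^U(\tilde x)-C\mu$. Comparing this with $\Delta_\tau\le\epsilon+b$, we get $\operatorname{def}^U(\tilde x)\le C\mu$. Markov's inequality and (2.3) then show that, with probability at least $0.9$, at $\tau$

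$$D(F,U)-A^+\le C\mu,\qquad A^++A^-\ge\epsilon-C\mu,\qquad G^U(\tilde x,p^-)\le C\mu,\qquad\beta\gamma_\tau\le C\mu,$$

and both pairs $(x^\pm,p^\pm)$ satisfy the hypothesis of Lemma 2.2(iii) for $U$.

On this event take $q'\in\partial F(\Theta x^+)$ and put $q=\bar p+(1-\beta)(q'-\bar p)$. For every $y$,

$$\bar F(\Theta y)\ge\bar F(\Theta x^+)+\langle q-\bar p,y-x^+\rangle .$$

Since $\bar U(y)\ge\bar F(\Theta y)-D(F,U)$, it follows that $G^U(x^+,q)\le D(F,U)-A^+\le C\mu$. Now take $y=\tilde x$, and use $\bar F(\Theta^2x^*)\le\bar F(x^*)+2\beta G^F(\bar x,\bar p)$. This gives

$$G^U(\tilde x,q)\ge\bar U(\tilde x)-\bar U(x^+)-\bar F(\Theta\tilde x)+\bar F(\Theta x^+)\ge A^++A^--C\mu\ge\epsilon-C\mu .$$

On the other hand, (2.4) applied first at $(x^+,p^+)$ and then at $(x^-,p^-)$ yields

$$G^U(\tilde x,q)\le C\big(\mu+G^U(\tilde x,p^+)\big)\le C\big(\mu+G^U(x^-,p^+)\big).$$

Hence the energy at $\tau$ is at least $G^U(x^-,p^+)-C\mu\ge\epsilon/C-C\mu$. For small $\kappa$ this is at least $\mu$.

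*Energy before $\tau$.* Take gaps in the smoothed problem. The energy is the difference of two nonnegative supermartingales,

$$\big[\operatorname{gap}_v(x^+,p^-)+\operatorname{gap}_v(x^-,p^+)\big]-\big[\operatorname{gap}_v(x^+,p^+)+\operatorname{gap}_v(x^-,p^-)\big].$$

The second exceeds $\mu/100$ with probability less than $0.01$. Once the first is below $\mu/50$, it returns to $\mu$ with probability at most $0.02$. Therefore, with probability at least $0.8$, the four paths are known and the energy stays above $\mu/100\ge1/R_*$ all the way to $\tau$. □

## 5 Extension and compression of windows

Windows can be lengthened by joining them, but their quality then deteriorates. In this section we restore it.

We keep for each site a stock of windows belonging to it. All of them have the same quality $R_0=C(R_*+N)$. A stored window has *level $i$* if its branch lasts for time $2^i$ with probability at least $\eta$. By Lemma 4.1, every site at an inner node has a window of level $0$.

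For pairs $z=(x,p)$ and $z'=(x',p')$ at the same node, put

$$[z,z']=G(x,p')+G(x',p).$$

Let $K=\eta^{-2}$ and $M=\eta^{-6}$.

**Extension.** Given a site, start with the window consisting of its node alone, and repeat the following $M$ times.

(i) Use Lemma 3.1(iii) to reach the leaves with a pair $\hat z=(\hat x,\hat q)$. Initially $\hat z$ is the site itself.

(ii) At each leaf that is not an original leaf and where $\hat z$ is central, consider all sites $\sigma'$ with $[\sigma',\hat z]\le CK$. Attach a stored window of the highest level available among them.

(iii) Use Lemma 3.1(i) to continue $\hat x$ and $\hat q$ through the attached windows: once to the start of the $j$th piece, for each $j$, and once to the leaves. Add these paths to the guides.

Step (iii) is legitimate, because (2.4) at $\hat z$ and at $\sigma'$ shows that $\hat x$ and $\hat q$ are admissible for the attached window. We cut the tree wherever a new guide ceases to be known, or a required centrality or domination fails. These cuts can be given total probability at most $\eta^{20}$. The result is a window of polylog quality belonging to the site.

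To describe what compression preserves, we need a measure of error along paths. An *$h$-solution* is a solution $F$ of (2.2) on a stopped expansion of a subtree, with $\rho(F,V)\le1$, such that every branch either lasts for time $h$ or ends at an original leaf, where $F=V$.

A *test* consists of such a solution, a pair $z=(x,p)$ of $F$-optimal paths with arbitrary initial values, and a pair $z'=(x',p')$ of $V$-optimal paths with zero gap. Its *signal* is

$$\psi_v=-\langle p_v-p'_v,x_v-x'_v\rangle-3G^F_v(z).$$

The first term has drift at least $-g_v(x,p)$, and the second has drift $3g_v(x,p)$. Thus $\psi$ is a submartingale. The first term also equals $G(z)-[z,z']$, so

$$\psi\le2-[z,z']-G^F(z),\qquad\text{and }\psi\le0\text{ at original leaves}.\tag{5.1}$$

We say that a test is *close* to a site $\sigma$ if $[z,\sigma]$ and $[z',\sigma]$ are at most $C_0$. The constant $C_0$ is fixed in Lemma 6.1.

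**Theorem 5.1.** *Let $\mathcal W$ be a window of polylog quality and moderate depth belonging to a site $\sigma$. In polylog many rounds one can construct, on a stopped expansion of $\mathcal W$, a window $\mathcal W'$ of quality $R_0$ belonging to $\sigma$, with the following property. For every test defined throughout $\mathcal W$ and close to $\sigma$,*

$$\mathbb P\big(\mathcal W'\text{ ends before }\mathcal W,\text{ and }\psi>\eta\text{ at all nodes of the branch in }\mathcal W'\big)\le C\eta .$$

**Proof.** Along each branch we keep a current node $u$ and a dyadic time interval $I$. We start from the root and an interval covering the whole horizon. Until a leaf of $\mathcal W$ is reached, we make at most $N$ calls of the following kind.

**Call $j$.** Reach the current nodes with a pair $(\hat x^j,\hat q^j)$ from Lemma 3.1(iii). If $I$ has length one, use the frame of Lemma 4.1. Otherwise probe from $u$ to the end of $I$, or to the leaf of $\mathcal W$ if that comes first.

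- If we obtain a frame, follow it until it stops. When the end of $I$ is reached, replace $I$ by the longest dyadic interval beginning there.
- If the probe fails, stay at $u$ and replace $I$ by its half containing the current time.

The frames used become the frames of $\mathcal W'$. Its guides are the pairs $(\hat x^j,\hat q^j)$ and one more pair leading to the final stopping time. We cut where a guide is unknown or not central. The quality is then $R_0$, whatever the quality of $\mathcal W$. By Lemma 3.1 and (a), we can arrange that, except with probability $\eta$, no such cut occurs and all calls are made at regular nodes.

On a branch, each dyadic interval has at most one failed probe. The number of intervals visited is at most one plus twice the number of failures. Each call finishes with its interval, by failure or by completion, with conditional probability at least $1/2$. By Azuma's inequality, a branch that exhausts all $N$ calls has at least $N/10$ failures, except with probability $\eta$.

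Now fix a test. Form $\bar z=(\bar x,\bar p)$ and $\gamma$ from the $N$ pairs, each continued optimally. At the root, $\gamma$ and the gaps between $\bar z$ and $z,z'$ are at most $C$, by (2.3), (b) and the centrality of $\sigma$. Hence, except with probability $C\eta$,

$$\gamma_v+[z,\bar z]_v+[z',\bar z]_v\le1/\eta\qquad\text{along the whole branch}.\tag{5.2}$$

Let $\Delta^F,\epsilon^F$ be the quantities of Section 4 for $(F,U)$, and let $\Delta^V,\epsilon^V$ be those for $(V,U)$. By definition,

$$\bar F(\Theta^2x')-\bar V(x')+\bar V(\Theta^2x)-\bar F(x)\le\Delta^F+\Delta^V .$$

Insert the subgradient inequality for $V$ at $z'$, and the approximate one for $F$ at $z$. Use $\langle p-\bar p,\bar x-x'\rangle\ge-G(\bar x,p)-G(x',\bar p)$ and the analogous bound with $z,z'$ interchanged. We obtain

$$\psi\le\Delta^F+\Delta^V+2\beta\big([z,\bar z]+[z',\bar z]\big).$$

So under (5.2), the inequality $\psi_u>\eta$ implies that $\epsilon^F_u$ or $\epsilon^V_u$ is at least $\eta/4$.

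Consider a failed probe at a regular node where (5.2) has held so far and $\epsilon_u\ge\eta/4$, for one of the two processes. Lemma 4.2 gives

$$\mathbb E_u\epsilon_\tau^2-\epsilon_u^2\ge\kappa^2\eta^2/16 .$$

Failed probes with the same dyadic length occupy disjoint parts of a branch, and there are $O(n)$ lengths. Since $\epsilon^2$ is a submartingale bounded by $C/\beta^2$, the expected number of such failures is at most $Cn/(\beta\eta)^2$. The probability of having $N/10$ of them is therefore less than $\eta$. □

## 6 Halving the error

We first show that a positive signal can always be tracked by a site.

**Lemma 6.1.** *Let $\hat z$ be a central pair at a node where $\psi>0$, $[z,\hat z]\le K$ and $[z',\hat z]\le K$. Then at this node the test is close to some site $\sigma'$ with $[\sigma',\hat z]\le CK$.*

**Proof.** By (5.1), $[z,z']\le2$ and $G(z)\le6$. Up to rounding, take

$$y=\Big(1-\frac1K\Big)\frac{x+x'}2+\frac{\hat x}K,\qquad\sigma'=(y,p_y).$$

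By convexity, $G(y,p)+G(y,p')\le C$ and $G(y,\hat q)\le CK$. Inequality (2.6), with $q=p'$, gives $G(x,p_y)+G(x',p_y)+G(\hat x,p_y)/K\le C$. These bounds determine $C_0$, independently of $K$. □

The stock of windows is built level by level.

**Level $i+1$.** For every site, carry out the extension, stopping all branches at time $2^{i+1}$. Compress the result by Theorem 5.1. Store it if its estimated probability of lasting for time $2^{i+1}$ is at least $3\eta/2$.

There are $O(n)$ levels. Each multiplies the depth of the windows by a moderate factor, so all depths remain moderate.

**Lemma 6.2.** *Put $\theta_i=C_2(i+1)\eta$, with $C_2$ sufficiently large. If no window of level $i$ is stored for a site, then every test on a $2^{i+1}$-solution that is close to this site has initial signal at most $\theta_i$.*

**Proof.** For $i=0$ this concerns only original leaves, where (5.1) applies. Assume the assertion for $i$. Consider a site that receives no window of level $i+1$, and a close test on a $2^{i+2}$-solution.

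Let $A_m$ be the event that the $m$th attachment takes place, and that at its node $\psi>\theta_i$, $[z,\hat z]\le K$ and $[z',\hat z]\le K$. The remaining horizon at that node is at least $2^{i+1}$. On $A_m$, the site from Lemma 6.1 must therefore have a window of level $i$, by the induction hypothesis. So the attached window lasts for time $2^i$ with conditional probability at least $\eta$.

Two such advances reach the time limit. Hence $\sum_m\mathbb P(A_m)\le3/\eta$, and $\mathbb P(A_m)\le\eta$ for some $m$. For this $m$, the bounds by $K$ fail with probability at most $C/K$. Thus, except with probability $C\eta$, the extended window either reaches time $2^{i+1}$ or contains a node with $\psi\le\theta_i$.

The compressed window reaches time $2^{i+1}$ with probability at most $2\eta$. By Theorem 5.1, the branch therefore contains a node with $\psi\le\theta_i$, except with probability $C\eta$. Stop the submartingale $\psi\le2$ at the first such node. This gives $\psi_{\rm root}\le\theta_i+C\eta\le\theta_{i+1}$. □

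**Lemma 6.3.** *For every node and every grid point $y$, polylog many rounds produce $p\in B$ with $G(y,p)\le C/n^2$.*

**Proof.** With the stock complete, carry out the extension from $\sigma=(y,p_y)$ without a time limit. Let $F$ be the value functions of this window with leaf functions $W$. By Lemma 3.1(ii), find $q$ with $G^F(y,q)\le\eta^2$. Then $G(y,q)\le C$.

Call an attachment of level $\ell$ *short* if the final branch ends less than $2^{\ell+2}$ time units after its start, and not at an original leaf. Suppose that an attachment is followed by $\eta^{-2}$ attachments of the same level. Each of these advances by $2^\ell$ with conditional probability at least $\eta$. So, except with probability $\eta^3$, four of them do, and the attachment is not short. On any branch, only $O(n\eta^{-2})$ attachments are not followed by that many of their level.

Since $M=\eta^{-6}$, there is an index $m$ for which the $m$th attachment is short with probability at most $\eta^2$. Let $u$ be the node of this attachment, or the final leaf if the attachment does not take place.

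Consider a test on $F$ with $z$ starting at $(y,q)$ and with $[z',\sigma]\le C/\eta$. Except with probability $C\eta$, either $u$ is an original leaf, or all of the following hold at $u$:

- the attachment takes place, and $[z,\hat z]$ and $[z',\hat z]$ are at most $K$;
- $G^F(z)\le\eta$;
- the conditional probability that the attachment is short is at most $\eta$.

In the latter case let $\ell$ be the level of the attachment. Replace $W$ by $V$ at the leaves of the short branches, and prolong these branches with $V$. This gives a $2^{\ell+2}$-solution $\tilde F$ below $u$. By (b), $G^{\tilde F}_u(z)\le4\eta$.

None of the sites considered at $u$ has a window of level $\ell+1$. By Lemmas 6.1 and 6.2, the signal for $\tilde F$ at $u$ is at most $Cn\eta$, and hence so is $\psi_u$. The submartingale property now gives, at the root,

$$-\langle q-p',y-x'\rangle\le Cn\eta\qquad\text{whenever }G(z')=0\text{ and }[z',\sigma]\le C/\eta.\tag{6.1}$$

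Put $p=(1-\eta)q+\eta p_y$, and let $y'$ minimize $V-\langle p,\cdot\rangle$. By the dual form of (2.6), $G(y',p_y)\le C/\eta$. Let $y_t=y+t(y'-y)$ and $q_t\in\partial V(y_t)$.

If $\langle q-q_t,y-y_t\rangle<0$, then $G(y,q_t)\le G(y,q)\le C$, so (6.1) applies to $z'=(y_t,q_t)$. In all cases, therefore,

$$\langle q_t-q,y'-y\rangle\ge-Cn\eta/t .$$

Integrate from $t=e^{-Cn}$ to $1$, and use the Lipschitz bound on the remaining interval. This gives $V(y')-V(y)-\langle q,y'-y\rangle\ge-Cn^2\eta$. The same expression with $p_y$ in place of $q$ is at least $-C$. Hence $G(y,p)\le Cn^2\eta=C/n^2$. □

**Proof of Theorem 2.2.** At each inner node find $W'_v\in\mathcal C$ that satisfies the inequalities of Lemma 6.3 at all grid points. This is a linear feasibility problem of moderate size in the values and subgradients at the grid points. It is solvable because $V_v$ satisfies it, and an approximate solution suffices. Lemma 2.1 gives $\rho(V_v,W'_v)\le C/\sqrt n\le1/2$. Thus polylog many rounds halve the error in (2.5).

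If $\rho(V,W)\le s$, we obtain (2.5) by dividing $x$ and $p$ by $s$, and all functions by $s^2$. Start with $W=0$ at inner nodes, for which $s=\sqrt{2k}\,\Lambda$ will do. After $O(n)$ halvings, $|G^V(x,0)-G^W(x,0)|\le e^{-n}/2$ for all $x$, which is the required bound on the oscillation. This completes the induction on $k$. □

## 7 Stochastic programming and optimal control

**Proof of Theorem 2.1.** Put $Q_T=0$ and

$$Q_t(x)=\mathbb E\Big[\min_{x'}\big(\varphi_{t+1}(x,x')+Q_{t+1}(x')\big)\,\Big|\,\xi_1,\dots,\xi_t\Big].$$

The minima are $L$-Lipschitz in $x$ and bounded by $LT$.

At stage $t$, consider a fresh scenario tree rooted at the observed history, with $2^m$ conditionally independent successors of every history. Its nodes are generated and stored when they are first inspected. Let $\hat Q_t$ be its cost-to-go function. The Bellman recursion is nonexpansive in the uniform norm. Hoeffding's inequality on a grid therefore gives $\mathbb E\|\hat Q_t-Q_t\|_\infty\le\varepsilon/(8T)$, with $2^m$ polynomial in $TL/\varepsilon$.

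Reveal the index of each successor one bit at a time. Use dual splits for the first $m-1$ bits, and charge the stage cost at the last bit. After rescaling the cube, this is a tree problem of dimension $d$ and size $n=O(\log(TL/\varepsilon))$.

Theorem 2.2 gives, at moderate cost, an approximation $W$ of $\hat Q_t$ up to an additive constant. Choose $x_t$ by minimizing $\varphi_t(x_{t-1},\cdot)+W$ on a fine grid. If the constant in $n$ is large enough, the expected loss relative to minimizing $\varphi_t(x_{t-1},\cdot)+Q_t$ is at most $\varepsilon/T$. The expected excess cost of the policy is the sum of these losses. □

Let us now add constraints

$$(x_{t-1},x_t)\in X_t(\xi_1,\dots,\xi_t),\qquad t=1,\dots,T,\tag{7.1}$$

where the $X_t$ are measurable maps with nonempty closed convex values in $[-1,1]^{2d}$. Assume that the oracle also evaluates the distance to $X_t$.

**Theorem 7.1.** *Suppose that problem (2.1), (7.1) is feasible, with optimal value $f^*$. Within the complexity bound of Theorem 2.1 one can execute a nonanticipative policy such that*

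$$\mathbb E\sum_t\varphi_t\le f^*+\varepsilon,\qquad\mathbb E\sum_t\operatorname{dist}\big((x_{t-1},x_t),X_t\big)\le\varepsilon .$$

**Proof.** Add to each stage cost the distance to $X_t$ multiplied by $(2LT+1)/\varepsilon$, and apply Theorem 2.1. The new constant $L$ is polynomial in $TL/\varepsilon$. The penalized cost of the policy is at most $f^*+\varepsilon$, while its original cost is at least $-LT$. Both inequalities follow. □

**Remark 7.1.** Theorem 7.1 covers random discrete-time versions of the control problems in [8], with bounded states and controls of fixed dimension. For a linear system with mixed constraints, take $x_t=(y_t,v_t)$ and let $X_t$ express

$$y_t=A_ty_{t-1}+B_tv_{t-1},\qquad(y_t,v_t)\in M_t .$$

For a convex process, let $X_t$ be its graph. The matrices and sets may depend on the entire history of the noise. The dynamics are then satisfied up to an expected total residual $\varepsilon$.

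## 8 Conclusions

When the decisions have fixed dimension and the bounded Lipschitz convex costs couple consecutive stages, arbitrarily dependent noise does not force exponential work in the horizon. Aggregation removes one dimension wherever errors persist, and the errors decay elsewhere. As in [8], the constrained problem need not have Lagrange multipliers.

The exponent in Theorem 2.1 grows rapidly with $d$, and we make no claim of practical efficiency. We have not determined its true dependence on $d$, or whether a bound polynomial in $TL/\varepsilon$ is possible for each fixed $d$.
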